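# Necessary and Sufficient Conditions on Constraint Dropping Tests for Linearly Constrained Optimization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how accurately an active set method must minimize on a subspace before dropping a constraint, and how much accuracy it may safely demand. We consider backtracking methods with gradient-related directions. The dropping tests compare the reduced gradient with a tolerance that is nondecreasing in the decrease $t$ since the last drop and in the size $\nu$ of the most negative multiplier. The tolerance is $\psi(t,\nu)$ just after a constraint has been added and $\varphi(t,\nu)$ otherwise.

Such a test makes every nondegenerate cluster point a Kuhn-Tucker point, for all continuously differentiable objectives, if and only if $\psi(0+,\nu)\le 0$ and $\int_0^1 dt/\varphi(t,\nu)<\infty$ for all $\nu>0$. Fletcher's rule meets these conditions, so its global convergence needs no convexity.

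For Lipschitz gradients, nondegenerate polyhedra and tolerances independent of $\nu$, we also determine the worst-case number of iterations. The least restrictive rule of Byrd and Shultz has the optimal order $\varepsilon^{-2}$. No such test with $\varphi=\psi$ has this order on all problem classes, and Fletcher's rule has no uniform bound at all.

## 1. Introduction

An active set method for linear constraints treats some of the constraints as equalities and minimizes over the resulting subspace, until a rule tells it to drop one of them. The rule can err in two directions. If it drops too readily, the iterates may zigzag toward a point that is not a Kuhn-Tucker point, as in Wolfe's example [13]. If it is too reluctant, they may spend too long on the wrong subspace.

Several rules between these extremes have been analyzed. Rosen [12] compares the reduced gradient with the most negative multiplier, and Du and Zhang [6] proved that this is globally convergent for steepest descent. Dembo and Sahi [5] control drops by a forcing sequence. Byrd and Shultz [4] allow general descent directions and impose two requirements: no drop may directly follow an addition, and otherwise a drop must occur close to a stationary point with a negative multiplier. They call this the full step condition, and prove that it makes every nondegenerate cluster point a Kuhn-Tucker point. Forsgren and Murray [8] treat multiple deletions and second-order conditions.

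Fletcher [7] drops a constraint when the decrease predicted on the current subspace is no more than the decrease achieved since the last drop. He proved convergence for uniformly convex objectives. Without convexity, Byrd and Shultz obtained one Kuhn-Tucker cluster point, assuming nondegeneracy and a bounded level set. They did not exclude negative multipliers at the other cluster points, and we know of no later improvement.

All of these results give sufficient conditions. We ask exactly which tests of this kind are globally convergent. Among monotone tests built from the reduced gradient, the most negative multiplier, the decrease since the last drop, and whether the last step added a constraint, the answer splits into two independent conditions. After an addition, the tolerance must vanish with the decrease. After any other step, its reciprocal must be integrable at zero. These are the exact forms, for this family, of the two requirements in [4].

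The criterion does not distinguish the full step rule from Fletcher's, so we also ask how many iterations each test can require. Iteration bounds are known for active set methods with special steps for leaving a face, such as projected gradient or regularized steps [2,3], and for Frank-Wolfe variants [10,11]. Here every direction is computed from the working constraints alone. For Lipschitz gradients on nondegenerate polyhedra, and tests that use only the signs of the multipliers, we give matching upper and lower bounds. It turns out that remembering whether a constraint was just added is unnecessary for convergence but, among these tests, necessary for the optimal bound.

Section 2 proves the convergence criterion and Section 3 the iteration bounds. Section 4 applies them to particular rules.

## 2. The Globally Convergent Dropping Tests

The problem is
$$\min f(x),\qquad x\in\Omega=\{x\in R^n: a_i^Tx\le b_i\ \text{for all } i\},$$
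with finitely many constraints, $\|a_i\|=1$, and $f$ continuously differentiable on an open set containing $\Omega$. A point is *nondegenerate* if its active normals are linearly independent, and $\Omega$ is nondegenerate if all its points are. For a set $W$ of constraints, $P_W$ is the orthogonal projector onto $\{d: a_i^Td=0,\ i\in W\}$. We write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$ and $s_k=x_{k+1}-x_k$. The framework follows [4].

**Algorithm 1.**

0) Choose $x_1\in\Omega$ and a set $V_1$ of constraints active at $x_1$ with independent normals. Set $k=1$.

1) Let $r_k=\|P_{V_k}g_k\|$. Compute multiplier estimates $\lambda_k^{(i)}$, $i\in V_k$, and let $\nu_k=\max(0,\max_i(-\lambda_k^{(i)}))$.

2) If $\nu_k>0$ and the dropping rule calls for a drop, obtain $W_k$ by removing one constraint from $V_k$. Otherwise set $W_k=V_k$. Let $\rho_k=\|P_{W_k}g_k\|$.

3) Choose $d_k$ in the range of $P_{W_k}$, and let $\bar\alpha_k\in[0,\infty]$ be the largest feasible step along it. Find $\alpha_k$ by backtracking and set $x_{k+1}=x_k+\alpha_kd_k$.

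4) If $\alpha_k=\bar\alpha_k$, step $k$ is *blocked*: obtain $V_{k+1}$ by adding to $W_k$ one constraint $j$ that is active at $x_{k+1}$ and has $a_j^Td_k>0$. Otherwise step $k$ is *free*, and $V_{k+1}=W_k$.

5) Increase $k$ by one and return to 1).

**Assumptions.** There are constants $\mu,\eta\in(0,1]$, $M\ge1$, $\gamma\in(0,1)$ and $0<\beta\le\beta'<1$ such that:

1. $g_k^Td_k\le-\mu\rho_k\|d_k\|$.
2. $\rho_k/M\le\|d_k\|\le M\rho_k$.
3. $\|g_k+\sum_{i\in V_k}\lambda_k^{(i)}a_i\|\le Mr_k$.
4. A dropped constraint $i$ has $\lambda_k^{(i)}\le-\eta\nu_k$.
5. The first trial step is $\min(1,\bar\alpha_k)$, successive trials have ratios in $[\beta,\beta']$, and $\alpha_k$ is the first trial $\alpha$ with $f(x_k+\alpha d_k)\le f_k+\gamma\alpha g_k^Td_k$.

Runs are regarded as infinite; if $d_k=0$ the step is free and has length zero.

Assumptions 2 and 3 are quantitative, and so somewhat stronger, forms of those in [4]. Assumptions 1-3 hold for the *model directions and multipliers*, obtained by minimizing $g_k^Tw+\frac12w^TH_kw$ on the working subspace, provided the $H_k$ are bounded and uniformly positive definite on these subspaces. We call the case $H_k=I$ steepest descent.

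Let $l(k)$ be the last iteration before $k$ at which a constraint was dropped, or $1$ if there is none, and put
$$D_k=f_{l(k)}-f_k .$$
A *pair of tolerances* consists of functions $\varphi(t,\nu)\in[0,\infty]$ and $\psi(t,\nu)\in[-\infty,\infty]$, defined for $t\ge0$, $\nu>0$ and nondecreasing in each argument.

**Tolerance Condition**

> Let $k>1$ and $\nu_k>0$. If step $k-1$ was free, a constraint is dropped whenever $r_k\le\varphi(D_k,\nu_k)$. If step $k-1$ was blocked, a constraint is dropped only if $r_k\le\psi(D_k,\nu_k)$.

By *the test* $(\varphi,\psi)$ we mean the rule that drops exactly when $k>1$, $\nu_k>0$ and the relevant inequality holds. For example, the least restrictive rule of [4] is the test $(\infty,-\infty)$, apart from the first iteration. Our positive results apply to every rule satisfying the tolerance condition, and our negative results to the test itself.

The two conditions that decide convergence are

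$$\text{(A)}\quad \lim_{t\downarrow0}\psi(t,\nu)\le0\ \text{ for all }\nu>0,\qquad\qquad \text{(B)}\quad \int_0^1\frac{dt}{\varphi(t,\nu)}<\infty\ \text{ for all }\nu>0 .$$

Assumptions 1, 2 and 5 give
$$f_k-f_{k+1}\ \ge\ \gamma\mu\rho_k\|s_k\|\ \ge\ (\gamma\mu/M)\|s_k\|^2. \tag{2.1}$$
Hence, if there is a cluster point $x_*$, then $f_k\downarrow f(x_*)$ and $s_k\to0$. The first lemma is a standard linesearch estimate.

**Lemma 1** (a) Along any convergent subsequence of iterates $x_k$ for which step $k-1$ is free, $r_k\to0$.

(b) If $\nabla f$ has Lipschitz constant $L$ on $\Omega$, there are $c_1,C_1>0$, depending only on $L$ and the constants in the assumptions, such that every free step satisfies
$$c_1\max(\rho_k,r_{k+1})^2\le f_k-f_{k+1}\le C_1\rho_k^2 .$$

**Proof.** Let step $k$ be free. If the first trial was accepted, then $\alpha_k=1$ and $\rho_k\le M\|s_k\|$. Otherwise, apply the mean value theorem to the last rejected trial. This gives $y\in\Omega$ with
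$$\|y-x_k\|\le\|s_k\|/\beta,\qquad \|\nabla f(y)-g_k\|\ge(1-\gamma)\mu\rho_k .$$
In both cases $r_{k+1}\le\rho_k+\|g_{k+1}-g_k\|$. Part (a) follows from $s_k\to0$ and the continuity of $\nabla f$.

In case (b), these inequalities and assumption 2 show that $\|s_k\|$ lies between two positive multiples of $\rho_k$, and that $r_{k+1}\le(1+LM)\rho_k$. Now use (2.1) and $f_k-f_{k+1}\le\rho_k\|s_k\|+\frac L2\|s_k\|^2$. ∎

We need two constants of the polyhedron. Let $\sigma\in(0,1]$ be the smallest nonzero value of $\|P_Wa_i\|$ over all $i$ and all sets $W$ with independent normals. When $P_Wa_i=0$, the slack $b_i-a_i^Tx$ is constant on the affine set where the constraints of $W$ are active. Let $\delta\in(0,1]$ be a lower bound for those of these finitely many constants that are positive. Put
$$\kappa=\frac{\mu\sigma^2\eta}{8M}.$$

**Definition** A drop at iteration $k$ is *late* if $r_k\le\kappa\nu_k$, and *early* otherwise.

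The next lemma says that the reduced gradient stays large after a late drop, whichever constraints are then added. It develops the sign argument in the proof of Theorem 1 of [4].

**Lemma 2** Suppose a late drop occurs at a nondegenerate iterate $x_k$. Let $j\ge k$, suppose there is no drop strictly between iterations $k$ and $j$, and suppose
$$\|x_l-x_k\|<\delta,\qquad\|g_l-g_k\|\le\kappa\nu_k\qquad(k\le l\le j).$$
Put $\omega=\sigma\eta\nu_k/2$. Then $\rho_k\ge\omega$, and for $k<l\le j$ we have $r_l\ge\omega$ and $r_l>\kappa\nu_l$.

**Proof.** Let $i$ be the dropped constraint. Put $Y_k=W_k$ and $Y_l=V_l$ for $k<l\le j$. Each $Y_l$ contains $W_k$, and $Y_l=W_l$ for $l<j$. Define
$$e_l=g_l+\sum_{p\in V_k}\lambda_k^{(p)}a_p .$$
Then $\|e_l\|\le Mr_k+\kappa\nu_k\le2M\kappa\nu_k\le\mu\omega/2$, and
$$P_{Y_l}g_l=|\lambda_k^{(i)}|P_{Y_l}a_i+P_{Y_l}e_l .$$
If $P_{Y_l}a_i\ne0$, it follows that $\|P_{Y_l}g_l\|\ge\omega$. If in addition $l<j$, then $d_l\neq0$ and
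$$|\lambda_k^{(i)}|\,a_i^Td_l=g_l^Td_l-e_l^Td_l\le-\tfrac12\mu\omega\|d_l\|<0. \tag{2.2}$$

Suppose $P_{Y_l}a_i=0$ for some $l\le j$, and take the first such $l$. Then $l>k$, since the normals of $V_k$ are independent. By (2.2), constraint $i$ has not been added again, and its slack at $x_l$ is positive unless $x_l=x_k$. This slack is less than $\delta$, so by the choice of $\delta$ it is zero. Thus $x_l=x_k$, and $Y_l\cup\{i\}$ is a dependent set of constraints active at $x_k$. This contradicts nondegeneracy, and proves the bounds by $\omega$.

For $k<l\le j$, consider
$$\sum_{p\in V_l}\lambda_l^{(p)}a_p-\sum_{p\in W_k}\lambda_k^{(p)}a_p=\Big(g_l+\sum_{p\in V_l}\lambda_l^{(p)}a_p\Big)-e_l+\lambda_k^{(i)}a_i .$$
The right side has norm at most $Mr_l+2\nu_k$. Applying $P_{V_l\setminus\{p\}}$ shows that the coefficient of each $a_p$ on the left is at most $(Mr_l+2\nu_k)/\sigma$ in absolute value. Since $\nu_k\le2r_l/(\sigma\eta)$,
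$$\nu_l\le\frac{Mr_l+3\nu_k}{\sigma}\le\frac{7M}{\sigma^2\eta}\,r_l<\frac{r_l}{\kappa}.\qquad ∎$$

We can now prove sufficiency. The main point is that a failed test is a lower bound on the reduced gradient, and so limits the distance that can be traveled while the test keeps failing. The estimate resembles the Łojasiewicz-Kurdyka length argument [1,9]. Here the decrease is measured from the start of the path, and the gradient inequality is supplied by the dropping rule instead of by $f$.

**Theorem 1** Suppose the dropping rule satisfies the tolerance condition, and (A) and (B) hold. Let $x_*$ be a cluster point of Algorithm 1. If $x_*$ is nondegenerate, or merely if all iterates in some neighborhood of $x_*$ are nondegenerate, then $x_*$ is a Kuhn-Tucker point.

**Proof.** Call an index $k$ *marked* if step $k-1$ is free or a drop occurs at $k$. Along any marked subsequence converging to $x_*$ we have $r_k\to0$. After free steps this is Lemma 1. For an infinite sequence of drops after blocked steps, $l(k)\to\infty$ and so $D_k\to0$. Also $\nu_k$ is bounded along the subsequence by assumption 3, so (A) applies.

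Suppose $x_*$ is not a Kuhn-Tucker point. Then $-\nabla f(x_*)$ has distance $\zeta>0$ from the cone generated by the active normals. For $x_k$ near $x_*$, every constraint in $V_k$ is active at $x_*$, and assumption 3 gives $Mr_k+n\nu_k\ge\zeta/2$. Put $\nu_*=\zeta/(4n)$. There is then $R>0$ such that
$$\nu_k\ge\nu_*\quad\text{and}\quad r_k\le\kappa\nu_*\qquad\text{for all large marked }k\text{ with }\|x_k-x_*\|\le2R. \tag{2.3}$$
Reduce $R$ so that $4R<\delta$, the iterates in this ball are nondegenerate, and any two gradients in it differ by at most $\kappa\nu_*$.

We first show that no drop occurs at a large $k$ with $\|x_k-x_*\|\le R$. By (2.3), such a drop would be late. Let $j$ be the next marked index. Steps $k,\dots,j-2$ each add a constraint, with no further drops, so $j\le k+n+1$. Since $s_k\to0$, the points $x_k,\dots,x_j$ lie within $2R$ of $x_*$. Lemma 2 gives $r_j>\kappa\nu_j$, contrary to (2.3).

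Now take a large $k$ with $\|x_k-x_*\|\le R/2$, and put $h=f_k-f(x_*)$. Consider the steps from $x_k$ up to and including the first that leaves the ball of radius $R$ about $x_*$, or all later steps if none does. There are no drops at these iterations, so at most $n$ of the steps are blocked. By (2.1), each blocked step has length at most $(Mh/\gamma\mu)^{1/2}$. The other steps form at most $n+1$ strings of consecutive free steps.

Let such a string begin with step $p$, and put $E_l=f_p-f_l\le h$. For $l>p$ in the string, the index $l$ is marked and no drop occurs. Therefore
$$\rho_l=r_l>\varphi(D_l,\nu_l)\ge\varphi(E_l,\nu_*). \tag{2.4}$$
If $E_{l+1}\le2E_l$, then (2.1) and (2.4) give
$$\|s_l\|\le\frac1{\gamma\mu}\int_{E_l}^{E_{l+1}}\frac{dt}{\varphi(t/2,\nu_*)} .$$
(For $l=p$ this case means $s_p=0$.) Each remaining step of the string has length at most $(ME_{l+1}/\gamma\mu)^{1/2}$, and $E_{l+1}$ at least doubles from one such step to the next. Their total length is thus at most $4(Mh/\gamma\mu)^{1/2}$. Hence all the steps under consideration have total length at most
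$$(n+1)\left[5\Big(\frac{Mh}{\gamma\mu}\Big)^{1/2}+\frac1{\gamma\mu}\int_0^h\frac{dt}{\varphi(t/2,\nu_*)}\right].$$

By (B), this is less than $R/2$ when $k$ is large. So the iterates never leave the ball, their path has finite length, and they converge to $x_*$. The last string is infinite, and $r_l\to0$ by Lemma 1. In that string, however, (2.4) gives $r_{p+1}>0$ and hence $E_{p+2}>0$. By (B), $\varphi(E_{p+2},\nu_*)$ is positive, and by (2.4) it is a lower bound for all later $r_l$. This is a contradiction. ∎

Each of the two conditions is necessary, whatever the other tolerance may be.

**Theorem 2** Let Algorithm 1 use the test $(\varphi,\psi)$.

(a) If (A) fails, there is a linear objective on a box in $R^3$ for which a run converges to a point that is not a Kuhn-Tucker point. The run uses model directions and multipliers, with $H_k$ alternating between two positive definite matrices.

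(b) If the integral in (B) diverges at $\nu=\nu_0$, there is a $C^1$ objective on a box of dimension at most three for which a steepest descent run has a cluster point that is not a Kuhn-Tucker point. The objective can be taken $C^\infty$ if $\varphi(t,\nu_0)=O(t^\theta)$ as $t\to0$ for every $\theta<1$.

**Proof of (a).** We use a zigzag of the same shape as Wolfe's [13]. Write $x=(u,y,z)$, impose $u\ge0$ and $y\ge0$, and let $f=-cz$. With positive parameters $c,\xi,p$, put
$$w_k=(\xi,-p\xi,1)^T\ \ (k\text{ odd}),\qquad w_k=(-p\xi,\xi,1)^T\ \ (k\text{ even}),$$
$$H_k^{-1}=w_kw_k^T+\operatorname{diag}(\xi^2,\xi^2,0). \tag{2.5}$$
When $W_k$ is empty, $d_k=cw_k$. When $V_k$ consists of one constraint with normal $a$, the model multiplier is $-a^TH_k^{-1}g_k/a^TH_k^{-1}a$. For $u\ge0$ with $k$ odd, and for $y\ge0$ with $k$ even, this equals $-c/(2\xi)$. In both cases $r_k=c$.

Start at $(0,y_1,0)$, with $V_1$ empty and $y_1>0$ small. The first step is blocked at $(y_1/p,\,0,\,y_1/(p\xi))$. As long as each new constraint is dropped, the pattern repeats with $u$ and $y$ interchanged.

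Since (A) fails, there are $c,\nu_0>0$ with $\psi(t,\nu_0)\ge c$ for all $t>0$. Take $\xi=c/(2\nu_0)$ and $p=2$. Every new constraint is then dropped, and the iterates converge to $(0,0,y_1/\xi)$. For small $y_1$ this is a run on $[0,1]^2\times[-1,1]$, and its limit is not a Kuhn-Tucker point.

**Proof of (b).** Suppose first that $\varphi(t_1,\nu_1)=0$ for some $t_1,\nu_1>0$. Take $f=cu^2-\nu_1z$ on $[-1,1]\times[0,1]$, with $0<c<\min(\frac12,t_1)$, and start at $(\frac12,0)$ with $z\ge0$ in $V_1$. Then $r_k>0$ and $D_k<t_1$ for all $k$, so the constraint is never dropped. No point with $z=0$ is a Kuhn-Tucker point.

We may therefore assume that $\varphi(t,\nu)>0$ for $t>0$. The iterates will travel back and forth across the floor $z=0$ of a box. The floor will have a negative multiplier in the middle of each crossing, but the test will always fail there.

*The profile of a crossing.* Put $\varphi_0(t)=\min(1,\varphi(t,\nu_0))$. Divergence of the integral implies $\varphi_0(0+)=0$. Let $\Phi(t)$ be the average of $\varphi_0(tw)$ over $w$ with respect to a fixed smooth probability density supported in $[2,4]$. Then $\Phi$ is smooth for $t>0$, and
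$$\varphi_0(2t)\le\Phi(t)\le\varphi_0(4t),\qquad|\Phi^{(i)}(t)|\le C_it^{-i}\varphi_0(4t).$$
Fix a smooth nondecreasing $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $q>0$ let $\Psi(t)=q+\chi(t/q-1)\Phi(t)$, read as $q$ for $t\le q$. Define $U$ on $[-1,7]$ by $U'=\Psi(U)$ and $U(0)=0$. Then
$$U'\ge q,\qquad U'=q\ \text{ on }[0,1],\qquad U'>\varphi_0(2U)\ \text{ on }[2,6]. \tag{2.6}$$
Moreover,
$$7=\int_0^{U(7)}\frac{dt}{\Psi(t)}\ge\int_0^{U(7)}\frac{dt}{q+\varphi_0(4t)} .$$
Since $\int_0dt/\varphi_0$ diverges, $U(7)\to0$ as $q\to0$. Hence $U\to0$ in $C^1[-1,7]$.

For $p\ge2$, the derivative $U^{(p)}$ vanishes where $U\le q$. Elsewhere it is a sum of products of $p$ factors $\Psi^{(i)}(U)$ whose orders add up to $p-1$. For $t\ge q$ we have $|\Psi^{(i)}(t)|\le C_i't^{-i}(t+\varphi_0(4t))$, so there
$$|U^{(p)}|\le C_p''\,U^{1-p}\big(U+\varphi_0(4U)\big)^p .$$
Under the additional hypothesis in (b), it follows that $U\to0$ in every $C^p$.

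*The objective.* Fix smooth functions $S$ and $T$ that vanish near $-\infty$ and have derivatives in $[0,1]$, with
$$S'=1\text{ on }[0,1],\quad S'=0\text{ off }(-1,2),\qquad T'=1\text{ on }[-6,5],\quad T'=0\text{ off }(-8,6).$$
For $j\ge1$ put $h_j=2^{-j-3}$ and $\tau_j=16+y/h_j$, so that $\tau_{j+1}=2(\tau_j-8)$. *Stage* $j$ is the range $0\le\tau_j<8$. The stages partition $-1\le y<0$. Put $v_j=u$ for odd $j$ and $v_j=6-u$ for even $j$. With $U_j$ the profile for $q=q_j$, define
$$G_j(u,y)=\chi(\tau_j)U_j(v_j)+\chi(\tau_j-4)\big(U_j(6)-U_j(v_j)\big)+h_j^2\big(q_jS(\tau_j)+e_jT(\tau_j)\big).$$

Choose $q_j$ so small that $\varphi_0(2U_j(6))<1$, and that $|G_j|$ and $\|\nabla G_j\|$ are at most $h_j/4$ whenever $0\le e_j\le q_j$. Under the additional hypothesis, impose the same bound on all derivatives of order at most $j$. Then choose
$$0<e_j\le q_j/6,\qquad\text{with}\quad h_je_j\le\varphi(U_{j-1}(6),q_j)\ \text{ if }j>1. \tag{2.7}$$
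Let $m(u)$ be smooth, with $-\nu_0\le m\le0$, $m(3)<0$, and $m=0$ off $(2,4)$. On $\Omega=[0,6]\times[-2,1]\times[0,1]$ put
$$f(u,y,z)=z\,m(u)-\sum_{j\ge1}G_j(u,y).$$
The series converges in $C^1$ near $\Omega$, and in every $C^p$ under the additional hypothesis.

In stage $j$, only $G_j$ and $G_{j+1}$ are nonconstant. The latter depends only on $y$ there, and vanishes for $\tau_j\le4$. Write $\tau=\tau_j$ and $v=v_j$. On the floor in stage $j$,
$$-\frac{\partial f}{\partial v}=\big(\chi(\tau)-\chi(\tau-4)\big)U_j'(v)\ge0, \tag{2.8}$$
and $-\partial f/\partial y$ has a positive lower bound, supplied by the terms in $T$. Steepest descent steps on the floor have length less than $h_j/2$. So $\tau$ increases by less than $\frac12$ in a step, and the next stage is entered with $\tau_{j+1}<1$.

Call the constraints $v\ge0$ and $v\le6$ the near and far walls. For a step on the floor with neither wall in the working set, the increments satisfy
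$$\Delta v\le\alpha_kq_j\le\Delta\tau\quad\text{if }\tau,v\in[0,1],\qquad\quad \Delta v\ge\alpha_kq_j\ge6\Delta\tau\quad\text{if }\tau\in[2,4]. \tag{2.9}$$

*The run.* Start at $(0,-1,0)$ with only the floor in $V_1$. We claim that the floor is never dropped, and that each stage $j>1$ is entered with $v_j=0$, with the near wall in the working set, and with $D_k\ge U_{j-1}(6)$. We follow the run through stage $j$.

While the floor is held, $v$ is nondecreasing, and only the far wall can block a step. By (2.8) that wall has a nonnegative multiplier, so there is at most one blocked step in the stage. Since $r_k$ is bounded away from zero, Lemma 1(a) shows that the run cannot stay in the stage forever while holding the floor.

For $j>1$, suppose the near wall is still held at the first iterate with $\tau\ge2$. There $\tau<3$, the preceding step was free, $r_k=h_je_j$ and $\nu_k=q_j$. The near wall is the only constraint with a negative multiplier, and by (2.7) it is dropped. So in every stage the near wall is out of the working set from this iterate on. By (2.9), the far wall is reached with $\tau<4$. Also by (2.9), $v\le\tau$ as long as $\tau\le1$.

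The multiplier of the floor is $m(u)$, which can be negative only for $2<v<4$. At such an iterate $1<\tau<4$, the preceding step was free, and $\nu_k\le\nu_0$. The point $x_{l(k)}$ lies in this stage and has $v=0$, so
$$D_k\le U_j(v)+h_j^2(2q_j+4e_j)\le2U_j(v).$$
By (2.6) and (2.8), if $\nu_k>0$ then
$$r_k\ge U_j'(v)>\varphi_0(2U_j(v))=\varphi(2U_j(v),\nu_0)\ge\varphi(D_k,\nu_k).$$
Thus the floor is not dropped. On arrival at the far wall $D_k\ge U_j(6)$, and no multiplier is negative for the rest of the stage. The far wall is the near wall of stage $j+1$, which proves the claim.

The iterates therefore pass between $u=0$ and $u=6$ infinitely often, with steps tending to zero and with $y\to0$. Hence $(3,0,0)$ is a cluster point. It is not a Kuhn-Tucker point, because $\partial f/\partial z=m(3)<0$ there. ∎

Boxes are nondegenerate. Theorems 1 and 2 therefore show that the test $(\varphi,\psi)$ makes every nondegenerate cluster point a Kuhn-Tucker point, in every run on every problem, if and only if (A) and (B) hold.

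## 3. The Number of Iterations

A *problem class* is specified by a nondegenerate polyhedron $\Omega$, the constants in the assumptions, and numbers $L,F>0$. It consists of all runs of a given rule for which $\nabla f$ has Lipschitz constant $L$ on $\Omega$ and $f_1-\inf_\Omega f\le F$. For $0<\varepsilon\le1$, let $N(\varepsilon)$ be the supremum over the class of the numbers $N$ such that
$$\max(r_k,\nu_k)>\varepsilon\qquad\text{for }k=1,\dots,N. \tag{3.1}$$
When the inequality in (3.1) fails, assumption 3 shows that $x_k$ satisfies the Kuhn-Tucker conditions with residual at most $M\varepsilon$ and multipliers at least $-\varepsilon$.

Call iteration $k>1$ *waiting* if step $k-1$ was free and no drop occurs at $k$. We first count the other iterations. The device of charging additions to deletions is familiar from away-step methods [10].

**Lemma 3** Consider a run in a problem class that satisfies (3.1). Suppose every early drop at an iteration $k\le N$ following a blocked step has $D_k\ge t_0$, where $0<t_0\le\infty$. Then the number of iterations $k\le N$ that are not waiting is at most
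$$n+7+C_2F\,(\varepsilon^{-2}+t_0^{-1}),$$
where $C_2$ depends only on $L,\sigma,\delta$ and the constants in the assumptions.

**Proof.** The sum of $D_k$ over all drops is at most $F$. By (3.1), an early drop has $r_k>\kappa\varepsilon$. If it follows a free step, Lemma 1 gives $D_k\ge c_1\kappa^2\varepsilon^2$. Allowing for a drop at $k=1$, the number $J$ of early drops satisfies
$$J\le1+F/\min(t_0,c_1\kappa^2\varepsilon^2).$$

Let a late drop at $k$ be followed by the next drop at $j\le N$. Then $\nu_k>\varepsilon$. Put $\ell=\varepsilon\min(\delta/2,\kappa/L)$. If $x_k,\dots,x_j$ all lie within $\ell$ of $x_k$, Lemma 2 shows that the drop at $j$ is early. Otherwise, let $x_l$ be the first of them farther than $\ell$ from $x_k$. Lemma 2, applied up to $l-1$, shows that $\rho_k,\dots,\rho_{l-1}$ are at least $\sigma\eta\varepsilon/2$. By (2.1),
$$D_j\ge\gamma\mu\sigma\eta\varepsilon\ell/2=:c_2\varepsilon^2 .$$
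So there are at most $1+J+F/(c_2\varepsilon^2)$ late drops.

The number of blocked steps is at most $n$ plus the number of drops. An iteration that is not waiting is the first one, or is a drop, or follows a blocked step. Adding these counts gives the result. ∎

Now let the tolerances depend on $t$ alone. Put
$$\psi^{-1}(r)=\inf\{t\ge0:\psi(t)\ge r\},$$
with the conventions $\inf\emptyset=\infty$, $1/\infty=0$ and $1/0=\infty$. Condition (A) says that $\psi^{-1}(r)>0$ for all $r>0$. The role of (B) is taken by the following condition.

> (C) For every $K>0$ there is $\Lambda>1$ such that each interval $[t,\Lambda t]\subset(0,1]$ contains a point $t'$ with $\varphi(t')>K\sqrt{t'}$.

This holds if $\varphi(t)/\sqrt t\to\infty$ as $t\to0$, and fails if $\varphi(t)=O(\sqrt t)$.

**Theorem 3** Let $\varphi$ and $\psi$ be independent of $\nu$.

(a) Suppose (A) and (C) hold and the rule satisfies the tolerance condition. For every problem class there is a constant $C$ such that
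$$N(\varepsilon)\le C\max\Big(\frac1{\varepsilon^2},\frac1{\psi^{-1}(\kappa\varepsilon)}\Big)\qquad(0<\varepsilon\le1).$$

(b) For the test $(\varphi,\psi)$ there is a problem class in $R^3$ on which
$$N(\varepsilon)\ge\max\Big(\frac1{4\varepsilon^2},\frac1{\psi^{-1}(2\varepsilon)}\Big)\qquad(0<\varepsilon\le1).$$

(c) If (C) fails, then for the test $(\varphi,\psi)$ there is a problem class on which $N(\varepsilon)=\infty$ for all $\varepsilon<1$. This occurs for steepest descent on one fixed concave quadratic over a rectangle, with only the starting point varying.

**Proof.** (a) An early drop after a blocked step has $\psi(D_k)\ge r_k>\kappa\varepsilon$. So Lemma 3 applies with $t_0=\psi^{-1}(\kappa\varepsilon)$, and it remains to count the waiting iterations.

By (C) with $K=1$ and monotonicity, there is $c_3\in(0,1)$ with $\varphi(t)\ge c_3\sqrt t$ on $(0,1]$. By Lemma 1, at most $F/(c_1c_3^2\varepsilon^2)$ waiting iterations have $r_k\ge c_3\varepsilon$. Call the other waiting iterations *idle*. It suffices to bound the length of a string of consecutive idle iterations by a constant.

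At an idle iteration $\nu_k>\varepsilon$, so $r_k>\varphi(D_k)$. This forces $D_k<1$, since $\varphi(1)\ge c_3>r_k$. Lemma 1 gives $D_k\ge f_{k-1}-f_k\ge c_1r_k^2>0$. Thus
$$c_3\sqrt{D_k}\le\varphi(D_k)<r_k\le\sqrt{D_k/c_1}. \tag{3.2}$$
If $k$ and $k+1$ are both idle, step $k$ is free and $\rho_k=r_k$. Lemma 1 and (3.2) then give
$$(1+c_1c_3^2)D_k\le D_{k+1}\le(1+C_1/c_1)D_k. \tag{3.3}$$
For $D_k\le t\le D_{k+1}$ it follows that $\varphi(t)\le\varphi(D_{k+1})\le K\sqrt t$, where $K^2=(1+C_1/c_1)/c_1$. By (C), $D_k$ grows by less than the corresponding factor $\Lambda$ over the whole string. By (3.3), the string has length at most $1+\log\Lambda/\log(1+c_1c_3^2)$.

(b) Let $\Omega=\{(u,y,z):u\ge0,\ y\ge0\}$. Let $f=-2\varepsilon z$ for $z\le1/(2\varepsilon)$. Continue it as a function of $z$, with second derivative $1$ until the slope is zero and constant afterwards. For starting points with $z=0$ we may take $L=1$ and $F=3$.

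From an interior point, steepest descent decreases $f$ by $4\varepsilon^2$ per step in the linear region, with $r_k=2\varepsilon$. Hence $N(\varepsilon)\ge1/(4\varepsilon^2)$, for any dropping rule.

If $\psi^{-1}(2\varepsilon)<4\varepsilon^2$, choose $D$ strictly between these two numbers. Use (2.5) with $c=2\varepsilon$, $\xi=p=1$ and $y_1=D/(2\varepsilon)$. The two matrices do not depend on $\varepsilon$ or $D$. In the linear region each step is blocked, with $\alpha_k=D/(4\varepsilon^2)<1$, and decreases $f$ by $D$. Each new constraint is dropped, because $r_k=2\varepsilon\le\psi(D)$. Hence $N(\varepsilon)\ge1/D$. Now let $D\downarrow\psi^{-1}(2\varepsilon)$.

(c) There is a $K$ such that $\varphi(t')\le K\sqrt{t'}$ throughout intervals $[t,\Lambda t]\subset(0,1]$ with $\Lambda$ arbitrarily large. Let $L=\max(1,K^2/2)$ and $f=-\frac L2u^2-z$ on $[-3,3]\times[0,1]$. Start at $(u_1,0)$ with $u_1>0$ and with $z\ge0$ in $V_1$. By concavity the first trial step is always accepted. Until the working set changes,
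$$u_{k+1}=(1+L)u_k,\qquad\nu_k=1,\qquad D_k=\tfrac L2(u_k^2-u_1^2),\qquad r_k=Lu_k>K\sqrt{D_k}.$$
Choose $u_1$ so that $D_2=t$. While $D_k\le\Lambda t$ we have $u_k<2$, and nothing is added or dropped. The ratio $D_k/D_2$ depends only on $k$ and $L$, so the number of these iterations tends to infinity with $\Lambda$. ∎

**Corollary** A test $(\varphi,\psi)$ independent of $\nu$ has $N(\varepsilon)=O(\varepsilon^{-2})$ on every problem class if and only if (C) holds and $\psi(t)\le K\sqrt t$ for some $K$ and all small $t$. No such test has $\varphi=\psi$.

**Proof.** Sufficiency follows from (a), and the necessity of (C) from (c). If the bound on $\psi$ fails, there are $t_i\to0$ and $\varepsilon_i\to0$ with $\psi(t_i)\ge2\varepsilon_i$ and $\varepsilon_i^2/t_i\to\infty$. By (b), $N(\varepsilon_i)\ge1/t_i$, which is not $O(\varepsilon_i^{-2})$. Finally, a function that is $O(\sqrt t)$ cannot satisfy (C). ∎

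For tolerances that also use the size of the multiplier we have a sufficient condition. It covers the modified rules proposed in [4].

**Theorem 4** Suppose that, for some $c\in(0,1]$, the rule satisfies the tolerance condition with
$$\varphi(t,\nu)=c\min\big(1,\ \nu,\ \nu^{1/2}t^{1/4}\big),\qquad\psi(t,\nu)=c^{-1}\nu^{1/2}t^{1/4}.$$
Then on every problem class
$$N(\varepsilon)\le n+7+CF\varepsilon^{-2}\qquad(0<\varepsilon\le1),$$
where $C$ depends only on $c,L,\sigma,\delta$ and the constants in the assumptions.

**Proof.** Assume (3.1). At an early drop after a blocked step,
$$c^4r_k^4\le\nu_k^2D_k\le\kappa^{-2}r_k^2D_k,\qquad r_k>\kappa\varepsilon .$$
So Lemma 3 applies with $t_0=c^4\kappa^4\varepsilon^2$.

At a waiting iteration, either $r_k>\varepsilon$ or $\nu_k>\varepsilon$. In the second case the test has failed. Since $D_k\ge c_1r_k^2$,
$$r_k>c\min\big(\varepsilon,\ c_1^{1/4}\varepsilon^{1/2}r_k^{1/2}\big).$$
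In both cases $r_k\ge\min(c,c^2c_1^{1/2})\,\varepsilon$. By Lemma 1, the step before each waiting iteration decreases $f$ by at least a fixed multiple of $\varepsilon^2$. ∎

For a box with sides of length at least one we may take $\sigma=\delta=1$. The dimension then enters the bound only through the additive term $n$.

## 4. Consequences for Particular Dropping Rules

The full step rules of [4] never drop after a blocked step. After a free step, the least restrictive one drops whenever a multiplier is negative. Two other versions require in addition either that $r_k$ be below a fixed tolerance, or that the model decrease $\Delta_k$ on the current subspace be at most a fixed multiple of the extra model decrease $\Gamma_k$ obtained by dropping. If the $H_k$ are bounded and uniformly positive definite, $\Delta_k$ lies between positive multiples of $r_k^2$, and $\Gamma_k$ between positive multiples of $\nu_k^2$. Theorem 4 therefore applies to all three rules. By the proof of Theorem 3(b), no dropping rule for Algorithm 1 has a better order in $\varepsilon$.

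Rosen's test has the form $\varphi=\psi=c\nu$ and violates (A). By Theorem 2(a), the convergence theorem of Du and Zhang [6] does not extend to model directions and multipliers with arbitrary bounded, uniformly positive definite $H_k$, for any fixed $c>0$.

**Fletcher's Dropping Rule**

> Drop a constraint when $\nu_k>0$ and $\Delta_k\le D_k$.

The inequality is strict in [4]. We allow equality because otherwise an iterate with $\Delta_k=D_k=0$ would never be left.

With the model directions of Section 2, this rule satisfies the tolerance condition with $\varphi$ and $\psi$ positive multiples of $\sqrt t$. Theorem 1 shows that *every* nondegenerate cluster point is a Kuhn-Tucker point, for any continuously differentiable objective and without a bounded level set. For these directions this completes Theorem 3 of [4].

The same holds for Fletcher's variant, in which $D_k$ is the decrease since the working set last changed. The proof of Theorem 1 uses only that $D_k\to0$ along the drops and that $D_l\ge E_l$ in (2.4), and both remain true.

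Fletcher's tolerance violates (C), however, so by Theorem 3(c) the rule has no uniform iteration bound, even with $H_k=I$. The delay can also follow an ordinary drop, so it is not an effect of the initialization. For small $\zeta>0$, take
$$f=-y-(u+\zeta)^2\quad\text{on}\quad\{0\le u\le1,\ \ 0\le z\le1,\ \ -2\le y\le z\}.$$
Start steepest descent at $(0,-1-\zeta^2,0)$, holding $u\ge0$ and $z\ge0$. After one free step, $u\ge0$ is dropped, and the next step is blocked by $y\le z$ at $(2\zeta^3,0,0)$. From then on $\nu_k=1$, but
$$\Delta_k=2(u_k+\zeta)^2=2D_k .$$
Since $u_k+\zeta$ triples at each free step, the drop is refused for a number of iterations of order $\log(1/\zeta)$. The delay is thus unbounded, although it grows slowly.

Fletcher's rule belongs to the family of tests $r_k\le D_k^{\theta}$, $\theta>0$. For these, Theorems 1-3 give the following picture.

| Exponent | Nondegenerate cluster points | Worst-case $N(\varepsilon)$ |
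|---|---|---|
| $0<\theta<\frac12$ | all are Kuhn-Tucker points | of order $\varepsilon^{-1/\theta}$ |
| $\frac12\le\theta<1$ | all are Kuhn-Tucker points | infinite |
| $\theta\ge1$ | may fail to be, even for $f\in C^\infty$ | infinite |

Finally, the size of the multiplier can replace the memory of the last step. For bounded, uniformly positive definite $H_k$, consider the rule that drops when $\nu_k>0$ and
$$\Delta_k\le\sqrt{\Gamma_kD_k}.$$
Its threshold is the geometric mean of those in the model decrease test and in Fletcher's test. It satisfies the tolerance condition with $\varphi$ and $\psi$ multiples of $\nu^{1/2}t^{1/4}$. Theorems 1 and 4 both apply, although the rule treats free and blocked steps alike.

To summarize, global convergence of a monotone test requires an upper limit on the tolerance after a constraint is added and a lower limit at other times. A single function of the recent decrease can respect both limits, and Fletcher's does. The corresponding limits for the optimal iteration bound leave no room for a single such function. The full step rule meets them by treating the two situations separately.
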